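\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NAM}{\textsc{Dom-CURL}}
\newcommand{\Serve}{\textsc{Serve}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Concave Utility Reinforcement Learning without Lipschitz Continuity:\\ Optimal Rates with Zero Constraint Violations}
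\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent that follows a single trajectory in an unknown communicating MDP and maximizes a concave function of its state-action frequencies under convex constraints. Existing general guarantees scale with Lipschitz constants, which are infinite for proportional fairness, entropy and common criteria of experiment design. We show that no such regularity is needed. For \emph{every} nonnegative concave utility, our algorithm obtains a fraction $1-\tilde O(\delta^{-1}\sqrt{DSA/T})$ of the optimal value with zero constraint violations, with high probability, once the horizon $T$ exceeds a polynomial in $D$, $S$ and $A$. Here $S$ and $A$ count states and actions, $D$ is the diameter and $\delta$ is the normalized Slater gap. The algorithm knows neither $D$ nor $\delta$, and the bound does not depend on the number of objectives or constraints. We prove a matching lower bound, up to logarithmic factors, for one linear reward and one linear constraint. The main tool is a procedure that executes half of any stationary flow, overshooting it by at most a constant at each pair, with a number of restarts that is logarithmic in $T$ and independent of any mixing time.
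\end{abstract}

\section{Introduction}

A scheduler that shares a channel among many users is usually judged by the sum of the logarithms of their throughputs, and it must also honor service guarantees. An exploring agent may be judged by the entropy of its visits \citep{hazan2019}, and an agent that takes measurements by the accuracy of the resulting estimates \citep{tarbouriech2019}. Each of these is a concave function of the frequencies with which state-action pairs are played. None of them is Lipschitz, and for a good reason: they are designed to react sharply when a user or a state is neglected.

\citet{agarwal2022} studied this problem on a single trajectory, with convex constraints. For ergodic MDPs and Lipschitz functions they state a regret bound of order $\delta^{-1}T_MS\sqrt{A/T}$ with zero constraint violations, where $T_M$ bounds the hitting times of all policies. Their bound grows with the Lipschitz constant and the number of costs. Their algorithm is tuned using $T_M$, and they close by asking how to reduce the need for such parameters.

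Lipschitz continuity is central to this type of analysis. The agent plans some frequencies, realizes slightly different ones, and pays the difference times a Lipschitz constant. One can pass to a Lipschitz surrogate, but a bias of $\gamma$ costs in general a constant of order $1/\gamma$. Balancing the two gives only $T^{-1/4}$.

In this work we ask for something stronger than closeness to the plan. We make the realized frequencies \emph{dominate} $1-\epsilon$ times the plan in every coordinate. Concavity alone then shows that at most an $\epsilon$ fraction of the utility is lost. The task is to achieve this with $\epsilon=\tilde O(\sqrt{DSA/T})$ while the plan is still being learned, and although its policy may mix arbitrarily slowly.

Our algorithm, \NAM, separates learning from exact execution. In each epoch it \emph{books} a vector of visits and executes at least half of it. We prove by a Dirichlet energy argument that this partial execution wastes almost no time. It supplies fresh samples to a primal-dual method, which keeps the total booking nearly optimal and nearly consistent with the dynamics. The outstanding visits are \emph{settled} at the end, so that errors from different epochs cancel before they are paid for.

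To summarize, we make four contributions. First, we remove the Lipschitz assumption and obtain a multiplicative guarantee for all nonnegative concave utilities, with zero constraint violations (Theorem~\ref{thm:main}). Second, we replace ergodicity by a finite diameter $D\le T_M$ and improve $T_MS\sqrt A$ to $\sqrt{DSA}$. Third, we need no knowledge of the diameter, a mixing time, the Slater gap or a safe policy. Finally, we show that the rate is optimal in $D,S,A,T$ and $\delta$, up to logarithms (Theorem~\ref{thm:lower}). Like \citet{agarwal2022}, we take the rewards and costs as known. Unlike them, we need to know $T$, and our guarantee starts at a polynomial threshold of high degree.

\section{Related Works}

\noindent\textbf{Constrained RL:} The formulation by occupancy measures goes back to \citet{altman1999}. Without constraints, \citet{jaksch2010} proved an $\Omega(\sqrt{DSA/T})$ lower bound on average regret, and \citet{zhang2019} and \citet{boone2024} matched it. With a linear constraint, \citet{chen2022} obtained the rate $T^{-1/2}$ in ergodic MDPs, and with an inefficient algorithm in weakly communicating ones. \citet{yu2026} give an efficient algorithm for the latter case.

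\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Work & MDP & Utility & Regret & Violation\\\hline
\citet{boone2024} & weakly comm. & linear & $\sqrt{\mathrm{span}\cdot SA/T}$ & --\\\hline
\citet{chen2022} & ergodic & linear & $\mathrm{poly}/\sqrt T$ & $\mathrm{poly}/T$\\\hline
\citet{yu2026} & weakly comm. & linear & $\mathrm{poly}/\sqrt T$ & $\mathrm{poly}/\sqrt T$\\\hline
\citet{cheung2019} & communicating & Lipschitz, smooth & $DS\sqrt{A/T}$ & --\\\hline
\citet{agarwal2022} & ergodic & Lipschitz & $\delta^{-1}T_MS\sqrt{A/T}$ & $0$\\\hline
\NAM\ (this work) & communicating & any concave $f\ge0$ & $f^*\delta^{-1}\sqrt{DSA/T}$ & $0$\\\hline
\end{tabular}
\caption{Stated leading terms of average regret on one trajectory. Logarithms, Lipschitz and smoothness constants, and numbers of objectives are omitted. $f^*$ is the optimal utility.}
\end{table}

\medskip\noindent\textbf{Concave Utility RL:} \citet{cheung2019} treats Lipschitz utilities in communicating MDPs, and \citet{brantley2020} and \citet{yu2021} treat them in episodic ones. \citet{hazan2019} smooth the entropy, and \citet{tarbouriech2019} obtain the rate $T^{-1/3}$ for one non-Lipschitz design criterion. We know of no earlier $T^{-1/2}$ guarantee for general concave utilities. The assumption of known rewards matters here. With unknown rewards, the Nash welfare of $J$ users has minimax rate $T^{-1/J}$ already in bandits \citep{zhang2024}.

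\medskip\noindent\textbf{Sample Collection:} \citet{tarbouriech2021} collect prescribed samples at a cost of about $D$ steps each. \citet{almarjani2023} relate episodic coverage to a minimum flow, of which our completion cost is the stationary version. We need to meet the minimum flow up to a factor $1+\epsilon$. Our action rule is a rotor rule \citep{holroyd2010}, and our initial exploration follows \citet{kearns2002}.

\medskip\noindent\textbf{Primal-Dual Methods:} Our booking step builds on stochastic mirror descent for the MDP linear program \citep{jin2020}. It uses log-barrier updates with a prediction \citep{wei2018}, a bias for high-probability bounds \citep{auer2002}, and the online Newton step \citep{hazan2007}. Correcting a model with fresh temporal-difference errors, so as to avoid a factor $\sqrt S$, appears in episodic adversarial MDPs \citep{li2026,zhang2026}. Doubling a dual scale after an observed violation appears in \citet{chzhen2023}. We tighten the constraint as in \citet{agarwal2022}.

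\section{Problem Formulation}

We consider an MDP with $S$ states, $A$ actions and an unknown kernel $P$. Let $n=SA$. We write $i=(s,a)$ for a pair, $\sigma(i)=s$ for its state, and $P_i=P(\cdot|s,a)$. Let $\Delta$ be the probability simplex over pairs. For $v\in\mathbb R_+^n$, put $|v|=\sum_iv(i)$ and $v(s)=\sum_av(s,a)$. Vector inequalities are coordinatewise. For a kernel $Q$ and $h\in\mathbb R^S$, define
\[
(B_Qh)(i)=h(\sigma(i))-Q_ih .
\]
We call $v\ge0$ \emph{$Q$-balanced} if $\ip v{B_Qh}=0$ for all $h$, that is, if inflow equals outflow at each state. The $P$-balanced vectors in $\Delta$ form the set $\cQ$ of stationary occupancy measures.

The agent starts in an arbitrary state and plays pairs $i_1,\dots,i_T$. Its frequencies are $\hat\rho_T(i)=\frac1T\#\{t\le T:i_t=i\}$.

\begin{assumption}\label{a:comm}
The diameter $D$ is finite. It is the least number $D\ge1$ such that each state can be reached from each other state, by some policy, in expected time at most $D$.
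\end{assumption}

\begin{assumption}\label{a:concave}
The agent knows a concave utility $f:\Delta\to[0,\infty)$, not identically zero, and a convex constraint $g:\Delta\to(-\infty,1]$.
\end{assumption}

\begin{assumption}\label{a:slater}
There are $\delta\in(0,1]$ and $\rho_\delta\in\cQ$, both unknown, with $g(\rho_\delta)\le-\delta$.
\end{assumption}

\begin{remark}
The functions need not even be continuous on the boundary of $\Delta$. The conditions $f\ge0$ and $g\le1$ are normalizations. A finite concave function on $\Delta$ takes its minimum at a vertex, and a finite convex one takes its maximum there, so we can shift $f$ and rescale $g$. Several constraints are combined by taking their maximum. The unconstrained case is $g\equiv-1$, $\delta=1$. Functions of any number of average rewards and costs are included, since these averages are linear in $\hat\rho_T$.
\end{remark}

Let $f^*=\sup\{f(\rho):\rho\in\cQ,\ g(\rho)\le0\}$. The regret and the constraint violation are
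\[
R(T)=f^*-f(\hat\rho_T),\qquad C(T)=\big(g(\hat\rho_T)\big)_+ .
\]

We need some further notation. Let $p\in(0,1)$ be the failure probability and $\iota=\lceil10\log(T/p)\rceil$. Write $\spn(h)=\max h-\min h$, and let $\Var_i(h)$ be the variance of $h$ under $P_i$. The Hellinger distance is given by $\He^2(\mu,\mu')=\sum_s(\sqrt{\mu(s)}-\sqrt{\mu'(s)})^2$. It bounds total variation, so $|(\mu-\mu')h|\le\spn(h)\He(\mu,\mu')$. Fix a state $s_\circ$. For a kernel $Q$ with finite diameter $D_Q$, define the \emph{prices} and the \emph{completion cost}
\[
H(Q)=\{h:\ h(s_\circ)=0,\ B_Qh\ge-\one\},\qquad
\Gamma_Q(v)=\min\{|y|:\ y\ge v,\ y\text{ is $Q$-balanced}\}.
\]

\section{Algorithm}

\NAM\ has three stages: calibration, booking and settlement. It is stated in Algorithm~\ref{alg:main}. The constant $\kappa$ below is absolute and is fixed by the analysis.

\paragraph{Calibration.} For $d=1,2,4,\dots$, put $m_0=256d^2S^2\iota^3$. Call a state \emph{unknown} if one of its actions has been played fewer than $m_0$ times. Make up to $8nm_0$ attempts, stopping if no state is unknown. In an attempt, compute in the empirical model a policy that maximizes the probability of being in an unknown state within $2d$ steps. Follow it until this happens or $2d$ steps have passed. In the first case, also play a least played action there.

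Accept $d$ if no state is unknown and the empirical kernel $P^0$ has diameter at most $2d$. A \emph{trip} to a state means following the shortest-path policy of $P^0$ until that state is reached. With the accepted $d$, set
\begin{gather*}
\cH=2H(P^0),\qquad U=\iota\sqrt{dnT},\qquad \epsilon=\kappa^2\iota U/T,\qquad T'=(1-\epsilon)T,\\
K=dSn\iota^2,\qquad W=T/K,\qquad \eta=\tfrac1{40}\sqrt{n/(dT)} .
\end{gather*}

\paragraph{Serving a demand.} Algorithm~\ref{alg:serve} takes a demand $v\in\mathbb R^n_+$. It plays actions in the proportions given by $v$ while the current state has demand left, and otherwise makes a trip. Steps outside trips are called \emph{served}, and $\nu$ counts them.

\begin{algorithm}[t]
\caption{\Serve$(v)$}\label{alg:serve}
\begin{algorithmic}[1]
\STATE $\nu=0$, and $m(i)=\lceil v(i)/2\rceil+1$ for all $i$
\FOR{each state $s^*$ in turn}
\WHILE{$\nu(s^*)<v(s^*)/2$}
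\IF{the current state $s$ has $\nu(s)<v(s)$}
\STATE Play an action $a$ with $\nu(s,a)\le\nu(s)v(s,a)/v(s)$, and increment $\nu(s,a)$
\ELSE
\STATE Make a trip to $s^*$
\ENDIF
\ENDWHILE
\ENDFOR
\STATE While some $\nu(i)<m(i)$: make a trip to $\sigma(i)$, play $i$, and increment $\nu(i)$
\end{algorithmic}
\end{algorithm}

\paragraph{Booking.} The agent keeps a \emph{record} of transitions, which starts with all those of calibration. Let $N_k$ be its counts and $\hat P_k$ its empirical kernel at the start of epoch $k$. Let $\cX_k$ be the set of $x\in\Delta$ such that
\begin{equation}\label{eq:X}
x\ge\one/T,\qquad g(x)\le-2\epsilon,\qquad x\text{ is $Q$-balanced for some $Q$ with }\He^2(Q_i,\hat P_{k,i})\le\frac{S\iota}{N_k(i)}\ \ \forall i .
\end{equation}
This set is convex, as one sees in the variables $x(i)Q_i(s')$, because $\He^2$ is jointly convex and homogeneous. It is a compact subset of the relative interior of $\Delta$, where $f$ and $g$ are continuous and $f>0$.

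Given a weight $\omega$, a vector $\alpha_k\in\mathbb R^n$ and a price $h_k\in\cH$, define for $w\ge0$
\begin{equation}\label{eq:prox}
x^w=\arg\max_{x\in\cX_k}\Big\{\eta w\big(\omega\log f(x)-\ip x{B_{\hat P_k}h_k}\big)+\sum_i\log x(i)-\ip{\alpha_k}x\Big\}.
\end{equation}
The utility enters through its values and is never linearized. By strict concavity, $x^w$ is unique and continuous in $w$.

Let $W_k=\min\{W,T'-\sum_{l<k}w_l\}$. If $W_kx^{W_k}\le N_k$, take $w_k=W_k$. Otherwise the epoch is \emph{short}, and we find by bisection some $w_k<W_k$ with $\frac12\le\max_iw_kx^{w_k}(i)/N_k(i)\le1$. Put $x_k=x^{w_k}$ and book $v_k=w_kx_k$. In both cases $v_k\le N_k$.

The agent calls \Serve$(v_k)$. Let $m_k$ and $\nu_k$ be the vectors $m$ and $\nu$ of this call. The first $m_k(i)$ served transitions from each pair $i$ are added to the record. Let $\tilde P_k$ be their empirical kernel. Define $z_k\in\mathbb R^S$ by $\ip{z_k}h=2\ip{m_k}{B_{\tilde P_k}h}$, which is twice the sum of $h(s)-h(s')$ over these transitions. The updates are
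\begin{align}
\theta_k(i)&=\eta v_k(i)(\tilde P_{k,i}-\hat P_{k,i})h_k, &
\alpha_{k+1}(i)&=\frac{1-1/K-\theta_k(i)}{x_k(i)},\label{eq:primal}\\
V_{k+1}&=V_k+\eta^2z_kz_k^\top, &
h_{k+1}&=\arg\min_{h\in\cH}\big\|h-h_k-\eta V_{k+1}^{-1}z_k\big\|_{V_{k+1}}.\label{eq:dual}
\end{align}
Epochs are grouped into phases. When the observed imbalance of a phase becomes large, the agent halves the weight $\omega$ and restarts both updates. This replaces knowledge of $\delta$.

\paragraph{Settlement.} The agent repeatedly completes the outstanding demand to a balanced flow and serves that flow. Each call at least halves the outstanding demand.

\begin{algorithm}[t]
\caption{\NAM}\label{alg:main}
\textbf{Input}: $S,A,T,p,f,g$
\begin{algorithmic}[1]
\STATE Calibrate. Start phase $0$ with $k=1$, $\omega=1$, $\alpha_1=\one$, $h_1=0$, $V_1=I/T$
\WHILE{$\sum_{l<k}w_l<T'$}
\STATE Compute $w_k,x_k,v_k$ from \eqref{eq:prox}, call \Serve$(v_k)$, and update by \eqref{eq:primal}--\eqref{eq:dual}
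\IF{$\max_{h\in\cH}\sum_l\ip{z_l}h>3\kappa U$, summing over the epochs of this phase}
\STATE Start the next phase: halve $\omega$, and set $\alpha_{k+1}=\one$, $h_{k+1}=0$, $V_{k+1}=I/T$
\ENDIF
\STATE $k=k+1$
\ENDWHILE
\STATE Let $\bar P$ be the empirical kernel of the record, and $r=\sum_k(2m_k-\nu_k)$
\WHILE{$r\ne0$}
\STATE Find $y$ attaining $\Gamma_{\bar P}(r)$, call \Serve$(y)$, and set $r=(r-\nu)_+$
\ENDWHILE
\STATE Play arbitrarily until time $T$
\end{algorithmic}
\end{algorithm}

The run is cut off at time $T$, and the agent plays arbitrarily if a program is infeasible. We analyze the run without the cutoff and show that, with high probability, neither event occurs. All computations are convex programs or standard planning problems.

\section{Regret Analysis}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$ that does not depend on $\kappa$. For a large absolute constant $C_0$, chosen after $\kappa$, we assume
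\begin{equation}\label{eq:T}
T\ge C_0D^5S^9A^3\iota^6,\qquad \delta\ge\epsilon_T:=C_0\iota^2\sqrt{DSA/T}.
\end{equation}
The first lemma takes the place of Lipschitz continuity.

\begin{lemma}\label{lem:dom}
Let $x,x'\in\Delta$ and $\gamma\in(0,1]$, with $x\ge(1-\gamma)x'$. Then $f(x)\ge(1-\gamma)f(x')$ and $g(x)\le(1-\gamma)g(x')+\gamma$.
\end{lemma}
\begin{proof}
Write $x=(1-\gamma)x'+\gamma x''$ with $x''\in\Delta$, and use $f(x'')\ge0$ and $g(x'')\le1$.
\end{proof}

The second lemma describes the time needed to dominate a vector.

\begin{lemma}\label{lem:price}
Let $Q$ have finite diameter, and let $v\ge0$.
\begin{enumerate}
\item[(a)] Each $h\in H(Q)$ has $\spn(h)\le D_Q$, and $\Gamma_Q(v)=\max_{h\in H(Q)}\ip v{\one+B_Qh}$. Hence $\Gamma_Q$ is monotone and sublinear, and $\Gamma_Q(v)\le(D_Q+1)|v|$.
\item[(b)] Each $h\in H(P)$ has $\sum_iv(i)\Var_i(h)\le2D\,\Gamma_P(v)$.
\item[(c)] If $\max_i\He(Q_i,Q_i')\le1/(2D_Q)$, then $H(Q')\subseteq2H(Q)$. Also, the shortest-path policies of $Q$ take expected time at most $2D_Q$ under $Q'$.
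\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. The next four lemmas hold together on an event of probability at least $1-p$, described in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:cal}
Calibration accepts some $d\in[D/4,2D]$ after $O(U)$ steps. Each $h\in\cH$ has $\spn(h)\le4d$, and
\[
H(P)\cup H(\bar P)\subseteq\cH\subseteq4H(P),\qquad |(\bar P_i-P_i)h|\le\tfrac14\quad\text{for all }i\text{ and }h\in\cH .
\]
Each of the first $T$ trips takes at most $8d\iota$ steps.
\end{lemma}

This is also proved in Appendix~\ref{app:basic}. We now come to the main tool. Its bound involves neither the size of the demand nor a mixing time.

\begin{lemma}\label{lem:serve}
In a call \Serve$(v)$, suppose that $v$ is $Q$-balanced, and let $E=\sum_iv(i)\He^2(Q_i,P_i)$. Then the call ends with $m\le\nu\le2m$, and it makes $O(S^2n\iota+SE)$ trips.
\end{lemma}
\begin{proof}[Proof Sketch]
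Let $\varphi(s)$ be the fraction of the demand at $s$ that remains. A run that starts at $s^*$ and ends in an exhausted state descends $\varphi$ by at least $1/2$. However, balance forces the mean total descent to equal minus half the Dirichlet energy of $\varphi$. This energy also absorbs the sampling noise. The full proof is in Appendix~\ref{app:serve}.
\end{proof}

Next we show that the total booking is nearly optimal and nearly balanced.

\begin{lemma}\label{lem:book}
Fix, after calibration, any $q\in\cQ$ with $q\ge\one/T$ and $g(q)\le-2\epsilon$. Booking has $O(K)$ epochs and spends $O(U)$ steps on trips. Moreover,
\[
\sum_kw_k\log\frac{f(q)}{f(x_k)}\le\kappa U,\qquad \max_{h\in\cH}\sum_k\ip{z_k}h\lesssim\kappa\iota U .
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Step \eqref{eq:prox} is implicit, so the utility incurs no stability cost. The remaining costs are second moments of prices, which Lemma~\ref{lem:price}(b) bounds by $O(DT)$. A phase can end only after gaining a surplus of utility, and this surplus pays for the next phase. See Appendix~\ref{app:book}.
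\end{proof}

\begin{lemma}\label{lem:settle}
Settlement ends by time $T$. Consequently $T\hat\rho_T\ge\sum_kv_k$.
\end{lemma}
\begin{proof}[Proof Sketch]
The outstanding demand is the difference of two nearly balanced vectors, so it is cheap to complete. Each of the $O(\log T)$ calls adds about $U$ to this cost. See Appendix~\ref{app:settle}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa$ and $C_0$ such that the following holds under Assumptions~\ref{a:comm}--\ref{a:slater} and \eqref{eq:T}. With probability at least $1-p$, \NAM\ satisfies
\[
C(T)=0\qquad\text{and}\qquad R(T)\le\frac{\epsilon_T}{\delta}\,f^*=\tilde O\Big(\frac{f^*}{\delta}\sqrt{\frac{DSA}T}\Big).
\]
\end{theorem}
\begin{proof}
Take $C_0\ge10\kappa^2$. Since $d\le2D$, we have $7\epsilon\le\epsilon_T\le\delta$. Normalizing a minimal completion of $\one$ gives $u\in\cQ$ with $u\ge\one/(n(D+1))$. Choose $\rho^*\in\cQ$ with $g(\rho^*)\le0$ and $f(\rho^*)\ge(1-\epsilon)f^*$, and put
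\[
q=(1-\epsilon-3\epsilon/\delta)\rho^*+(3\epsilon/\delta)\rho_\delta+\epsilon u .
\]
Then $q\in\cQ$, $q\ge\one/T$, $g(q)\le-2\epsilon$ and $f(q)\ge(1-5\epsilon/\delta)f^*$.

Let $\bar x=\sum_kw_kx_k/T'$. By convexity $g(\bar x)\le-2\epsilon$. Concavity of $\log f$ and Lemma~\ref{lem:book} give $f(\bar x)\ge e^{-\kappa U/T'}f(q)\ge(1-\epsilon)f(q)$. Lemma~\ref{lem:settle} gives $\hat\rho_T\ge(1-\epsilon)\bar x$. Hence, by Lemma~\ref{lem:dom},
\[
f(\hat\rho_T)\ge(1-7\epsilon/\delta)f^*,\qquad g(\hat\rho_T)\le-2\epsilon(1-\epsilon)+\epsilon\le0 .\qedhere
\]
\end{proof}

\subsection{Optimality}

The benchmark $f^*$ is defined by stationary measures. Knowing $P$ and using the whole history cannot improve on it by much.

\begin{proposition}\label{prop:bench}
Under the conditions of Theorem~\ref{thm:main}, consider any policy. With probability at least $1-p$, either $C(T)>0$ or $(1-\epsilon_T/\delta)f(\hat\rho_T)\le f^*$.
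\end{proposition}

The rate cannot be improved either, even for linear functions.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $S\ge2$, $A\ge21$, $SA\ge C$, $D\ge\max\{S,16\}$, $T\ge DSA$ and $\delta\le1/8$. There are affine $f$ and $g$ such that, for every algorithm, some MDP of diameter $D$ satisfies Assumptions~\ref{a:comm}--\ref{a:slater} and
\[
\mathbb P\Big(C(T)>0\ \text{ or }\ R(T)\ge\frac{cf^*}{\delta}\sqrt{\frac{DSA}T}\Big)\ge\frac14 .
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:opt}. Without constraints, the lower bound of \citet[Theorem~5]{jaksch2010} also covers diameters as small as $20\log_AS$.

\section{Applications}

Write $\gamma=\epsilon_T/\delta$ and suppose $\gamma\le1/2$. Each statement below follows by inserting a nonnegative concave function into Theorem~\ref{thm:main}. Each holds with zero constraint violations.

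\paragraph{Fair scheduling.} Let $J$ users have known rewards $r_j\ge0$ and throughputs $\lambda_j=\ip{r_j}\rho$. The power mean $(\frac1J\sum_j\lambda_j^\beta)^{1/\beta}$ is concave for every $\beta\le1$. This includes the geometric mean and the minimum as limits. The agent attains a fraction $1-\gamma$ of its optimum. In particular, the proportional fairness $\frac1J\sum_j\log\lambda_j$ is within $2\gamma$ of optimal. The bound does not depend on $J$ or on how small any user's rewards are.

\paragraph{Experiment design and exploration.} Let $F(\rho)=\sum_i\rho(i)F_i$ for known positive semidefinite $J\times J$ matrices $F_i$. The criteria $\det(F)^{1/J}$, $1/\mathrm{tr}(F^{-1})$ and $\lambda_{\min}(F)$, set to zero on singular matrices, are concave. The realized design has efficiency at least $1-\gamma$, whatever the dimension and conditioning. For the unsmoothed entropy of $\hat\rho_T$, the regret is at most $\gamma\log(SA)$.

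\paragraph{Lipschitz utilities.} An $L$-Lipschitz concave function of an average reward in $[0,1]$ takes values in $[0,L]$ after a shift, so $R(T)\le L\gamma$. This is the setting of \citet{agarwal2022}, where $D\le T_M$.

\section{Conclusion}

We showed that, for long horizons, every nonnegative concave utility can be learned on a single trajectory at the minimax rate of a single linear reward, and that zero violations cost a factor $1/\delta$ that cannot be avoided. The method is to dominate a plan rather than approximate it. We did not optimize the threshold on $T$, and finding the true threshold remains open. Settlement also uses the horizon, so our result gives no guarantee at intermediate times.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2022)]{agarwal2022} M.~Agarwal, Q.~Bai, V.~Aggarwal. Concave utility reinforcement learning with zero-constraint violations. \emph{TMLR}, 2022.
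\bibitem[Al-Marjani et~al.(2023)]{almarjani2023} A.~Al-Marjani, A.~Tirinzoni, E.~Kaufmann. Active coverage for PAC reinforcement learning. \emph{COLT}, 2023.
\bibitem[Altman(1999)]{altman1999} E.~Altman. \emph{Constrained Markov Decision Processes}. CRC Press, 1999.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Boone and Zhang(2024)]{boone2024} V.~Boone, Z.~Zhang. Achieving tractable minimax optimal regret in average reward MDPs. \emph{NeurIPS}, 2024.
\bibitem[Brantley et~al.(2020)]{brantley2020} K.~Brantley et al. Constrained episodic reinforcement learning in concave-convex and knapsack settings. \emph{NeurIPS}, 2020.
\bibitem[Chen et~al.(2022)]{chen2022} L.~Chen, R.~Jain, H.~Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. \emph{ICML}, 2022.
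\bibitem[Cheung(2019)]{cheung2019} W.~C. Cheung. Regret minimization for reinforcement learning with vectorial feedback and complex objectives. \emph{NeurIPS}, 2019.
\bibitem[Chzhen et~al.(2023)]{chzhen2023} E.~Chzhen, C.~Giraud, Z.~Li, G.~Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. \emph{NeurIPS}, 2023.
\bibitem[Hazan et~al.(2007)]{hazan2007} E.~Hazan, A.~Agarwal, S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[Hazan et~al.(2019)]{hazan2019} E.~Hazan, S.~Kakade, K.~Singh, A.~Van Soest. Provably efficient maximum entropy exploration. \emph{ICML}, 2019.
\bibitem[Holroyd and Propp(2010)]{holroyd2010} A.~Holroyd, J.~Propp. Rotor walks and Markov chains. \emph{Contemporary Mathematics} 520, 2010.
\bibitem[Jaksch et~al.(2010)]{jaksch2010} T.~Jaksch, R.~Ortner, P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
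\bibitem[Jin and Sidford(2020)]{jin2020} Y.~Jin, A.~Sidford. Efficiently solving MDPs with stochastic mirror descent. \emph{ICML}, 2020.
\bibitem[Kearns and Singh(2002)]{kearns2002} M.~Kearns, S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 2002.
\bibitem[Li and Tsuchiya(2026)]{li2026} M.~Li, T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem[Tarbouriech and Lazaric(2019)]{tarbouriech2019} J.~Tarbouriech, A.~Lazaric. Active exploration in Markov decision processes. \emph{AISTATS}, 2019.
\bibitem[Tarbouriech et~al.(2021)]{tarbouriech2021} J.~Tarbouriech, M.~Pirotta, M.~Valko, A.~Lazaric. A provably efficient sample collection strategy for reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Wei and Luo(2018)]{wei2018} C.-Y. Wei, H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
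\bibitem[Yu et~al.(2026)]{yu2026} K.~Yu, S.~Bae, D.~Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
\bibitem[Yu et~al.(2021)]{yu2021} T.~Yu, Y.~Tian, J.~Zhang, S.~Sra. Provably efficient algorithms for multi-objective competitive RL. \emph{ICML}, 2021.
\bibitem[Zhang(2026)]{zhang2026} M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem[Zhang et~al.(2024)]{zhang2024} M.~Zhang, R.~Deo-Campo Vuong, H.~Luo. No-regret learning for fair multi-agent social welfare optimization. \emph{NeurIPS}, 2024.
\bibitem[Zhang and Ji(2019)]{zhang2019} Z.~Zhang, X.~Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Concentration Bound Results}\label{app:conc}

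A \emph{sample} is a set of transitions in which the membership of each transition is decided before its outcome is seen. Extend a sample by independent dummy draws. Its outcomes at the different pairs are then independent i.i.d.\ sequences with laws $P_i$. For a vector $M$ of counts, let $P^M_i$ be the empirical law of the first $M(i)$ outcomes at $i$, with $P^M_i=P_i$ if $M(i)=0$.

\begin{lemma}\label{lem:conc}
For a given sample, with probability at least $1-p/T^2$, all $M\in\{0,\dots,T^2\}^n$ satisfy
\begin{align}
M(i)\,\He^2(P^M_i,P_i)&\le S\iota &&\text{for all }i,\label{eq:C1}\\
\sum_iM(i)\,|(P^M_i-P_i)h|&\lesssim\sqrt{n\iota D\,\Gamma_P(M)}+n\iota D&&\text{for all }h\in4H(P).\label{eq:C2}
\end{align}
\end{lemma}
\begin{proof}
By the method of types, the empirical law of $m$ draws satisfies $m\,\mathrm{KL}>S\iota$ with probability at most $(m+1)^Se^{-S\iota}$. Since $\He^2\le\mathrm{KL}$, a union bound over $i$ and $m$ gives \eqref{eq:C1}.

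For \eqref{eq:C2}, fix $M$, a sign for each pair, and $h$ in a $T^{-3}$-net of $4H(P)$ in the maximum norm. The signed sum consists of independent centered terms bounded by $4D$. By Lemma~\ref{lem:price}(b), their total variance is at most $32D\Gamma_P(M)$. Apply Bernstein's inequality and a union bound over the $e^{O(n\iota)}$ choices. Passing from the net to all $h$ costs at most $2n$.
\end{proof}

\begin{lemma}\label{lem:mart}
(a) Let $X_t$ be martingale differences with predictable bounds $|X_t|\le b_t$. Let $\Sigma_t$ be the sum of their conditional variances, and let $b_t^*=\max_{l\le t}b_l$. With probability at least $1-p/T^2$, for all $t$ with $\Sigma_t,b_t^*\le T^4$,
\[
\sum_{l\le t}X_l\lesssim\sqrt{\iota\Sigma_t}+\iota b^*_t+1 .
\]
(b) Let $Y_k\in[0,\bar Y]$ be adapted. With probability at least $1-e^{-x}$, every partial sum satisfies $\sum_kY_k\le2\sum_k\mathbb E[Y_k\mid\text{past}]+x\bar Y$.
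\end{lemma}
\begin{proof}
For (a), let $\lambda\in[T^{-5},T]$ be a power of two. Since $e^y\le1+y+y^2$ for $y\le1$, Ville's inequality shows that $\sum_{l\le t}X_l\one\{\lambda b_l\le1\}\le\lambda\Sigma_t+\iota/\lambda$ for all $t$, except with probability $e^{-\iota}$. Take a union bound over $\lambda$, and use the largest $\lambda\le\min\{1/b_t^*,\sqrt{\iota/\Sigma_t},T\}$. Part (b) follows in the same way from $e^y\le1+2y$ on $[0,1]$.
\end{proof}

\paragraph{The good event.} We apply Lemma~\ref{lem:conc} to the record, to the set of all served steps of booking, and to the served steps of each of the first $T$ calls of \Serve. We add two events in Appendix~\ref{app:basic}, concerning calibration and trips, and the two applications of Lemma~\ref{lem:mart} in Appendix~\ref{app:book}. The total failure probability is $O(p/T)$, and hence at most $p$. We work on the intersection of these events.

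\section{Proofs of Lemmas~\ref{lem:price} and~\ref{lem:cal}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
(a) For $h\in H(Q)$, the process $h(s_t)-t$ is a supermartingale under every policy. Stopping a shortest-path policy from $s$ to $s'$ gives $h(s')-h(s)\le D_Q$. Thus $H(Q)$ is a nonempty polytope. Linear programming duality gives
\[
\min\{|y'|:\ y'\ge0,\ B_Q^\top y'=-B_Q^\top v\}=\max_{h\in H(Q)}\ip v{B_Qh}.
\]
This is the formula for $\Gamma_Q$. The remaining claims follow from $0\le\one+B_Qh\le(D_Q+1)\one$.

(b) Let $y$ attain $\Gamma_P(v)$, and shift $h$ into $[0,D]$. Balance, applied first to $h^2$ and then to $h$, gives
\[
\sum_iy(i)\Var_i(h)=\sum_iy(i)\big(h(\sigma(i))^2-(P_ih)^2\big)\le2D\ip y{(B_Ph)_+}=2D\ip y{(-B_Ph)_+}\le2D|y| .
\]

(c) Let $h\in H(Q')$, and let $c\ge1$ be minimal with $h\in cH(Q)$. Then $\spn(h)\le cD_Q$, so $c\le1+c/2$ and $c\le2$. The optimal hitting time of a state under $Q$ lies in $[0,D_Q]$. Along the shortest-path policy it has drift $-1$ under $Q$, and hence drift at most $-1/2$ under $Q'$. Optional stopping finishes the proof.
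\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
By \eqref{eq:C1}, a pair with at least $m_0$ recorded transitions is estimated within Hellinger distance $1/(16d)$.

Consider the first guess $d\ge D$, which satisfies $d\le2D$. By Markov's inequality, some policy reaches an unknown state within $2d$ steps with probability at least $1/2$. For every policy, the empirical and true probabilities of this event differ by at most $2d/(16d)=1/8$. So an attempt that starts with accurate estimates succeeds with conditional probability at least $1/4$. At most $nm_0$ successes are needed. By a Chernoff bound, the probability that the estimates stay accurate and $8nm_0$ attempts do not suffice is at most $e^{-nm_0/4}\le p/T$. Lemma~\ref{lem:price}(c) then gives $D_{P^0}\le2D\le2d$, so this guess is accepted if it is reached. Calibration therefore takes $O(d^3S^2n\iota^3)=O(U)$ steps, by \eqref{eq:T}.

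For the accepted $d$ we have $D_{P^0}\le2d$, so spans in $\cH$ are at most $4d$. Both $P$ and $\bar P$ are within distance $1/(8d)$ of $P^0$. Lemma~\ref{lem:price}(c) gives $D,D_{\bar P}\le4d$ and $H(P)\cup H(\bar P)\subseteq\cH$. Applying it again with $Q=P$ gives $\cH\subseteq4H(P)$. Also $|(\bar P_i-P_i)h|\le4d/(16d)$ on $\cH$.

Finally, a trip has expected length at most $4d$ from every state. It therefore exceeds $8d\iota$ steps with probability at most $2^{-\iota}\le p/T^2$.
\end{proof}

From now on we use $d\asymp D$, together with the following consequences of \eqref{eq:T}:
\begin{equation}\label{eq:small}
KDS^2n\iota^2\lesssim U,\qquad DU\lesssim T,\qquad D^2Sn\iota\lesssim W,\qquad KDn^2\lesssim T,\qquad \eta KD\iota\lesssim C_0^{-1/2}.
\end{equation}

\section{Proof of Lemma~\ref{lem:serve}}\label{app:serve}

\begin{proof}
Let $\pi(a|s)=v(s,a)/v(s)$, chosen arbitrarily if $v(s)=0$. The action required by the algorithm exists, because $\nu(s,\cdot)$ and $\nu(s)\pi(\cdot|s)$ have the same sum. During the for-loop,
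\[
\nu(s)\le\lceil v(s)\rceil,\qquad \nu(s,a)\le\nu(s)\pi(a|s)+1,\qquad\text{and so}\qquad\sum_a|\nu(s,a)-\nu(s)\pi(a|s)|\le2A .
\]
In particular $\nu\le v+2\cdot\one\le2m$. The loop ends, since each trip is followed by a served step. At its end $\nu(s)\ge v(s)/2$ for all $s$. Since $m\le v/2+2\cdot\one$, the last line makes $O(n)$ trips. It leaves $m\le\nu\le2m$.

It remains to bound the trips to each target $s^*$ during the loop. Consider the moment just before such a trip, and let $L$ be the number of earlier trips to $s^*$ in this call. With the current $\nu$, define
\[
\varphi(s)=\big(1-\nu(s)/v(s)\big)_+,\qquad \nabla(i,s')=\varphi(\sigma(i))-\varphi(s'),\qquad y(i)=\big(1-\varphi(\sigma(i))\big)v(i),
\]
where $\varphi(s)=0$ if $v(s)=0$. Then $|\nabla|\le1$, $0\le y\le v$, $\|y-\nu\|_1\le3n$ and $\varphi(s^*)>1/2$.

The served steps so far form paths separated by trips. Each path ends in a state with $\varphi=0$, and $L$ of them start at $s^*$. Let $\tilde P$ be the empirical kernel of these steps, with $\tilde P_i=P_i$ if $\nu(i)=0$. Telescoping along the paths gives
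\begin{equation}\label{eq:tele}
\frac L2\le\sum_{i,s'}\nu(i)\tilde P_i(s')\nabla(i,s')\le3n+\sum_{i,s'}y(i)\tilde P_i(s')\nabla(i,s').
\end{equation}

Define the energy $\mathcal E=\sum_{i,s'}v(i)Q_i(s')\nabla(i,s')^2$. We have the identity
\[
\big(1-\varphi(\sigma(i))\big)\nabla(i,s')=\nabla(i,s')-\tfrac12\big(\varphi(\sigma(i))^2-\varphi(s')^2\big)-\tfrac12\nabla(i,s')^2 .
\]
Sum it with weights $v(i)Q_i(s')$. The first two terms on the right vanish because $v$ is $Q$-balanced. Hence
\begin{equation}\label{eq:energy}
\sum_{i,s'}y(i)Q_i(s')\nabla(i,s')=-\mathcal E/2 .
\end{equation}

For $a,b\ge0$ we have $|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$. So for $|t|\le1$ we get $(a-b)t\le\frac12bt^2+3(\sqrt a-\sqrt b)^2$. Apply this with $a=\tilde P_i(s')$, $b=Q_i(s')$ and $t=\nabla(i,s')$. Since $y\le v$,
\begin{equation}\label{eq:absorb}
\sum_{i,s'}y(i)(\tilde P_i-Q_i)(s')\nabla(i,s')\le\mathcal E/2+3\sum_iy(i)\He^2(\tilde P_i,Q_i).
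\end{equation}
By the triangle inequality, \eqref{eq:C1} and $\He^2\le2$, the last sum is at most $2(Sn\iota+6n)+2E$. When we insert \eqref{eq:energy} and \eqref{eq:absorb} into \eqref{eq:tele}, the energy cancels and $L\lesssim Sn\iota+E$. Summing over the $S$ targets completes the proof.
\end{proof}

\section{Objective Regret Bound: Proof of Lemma~\ref{lem:book}}\label{app:book}

By \eqref{eq:C1}, the kernel $P$ is admissible in \eqref{eq:X}. Thus $q\in\cX_k$ for all $k$. We often use $v_k\le2m_k\le v_k+4\cdot\one$.

\subsection{Bounding the number of epochs and trips}

At most $K+1$ epochs are not short. A short epoch multiplies some count $N_k(i)\le2W$ by at least $5/4$, so there are $O(n\iota)$ short epochs. Hence there are $O(K)$ epochs, and all recorded counts are at most $T$.

Let $\mu_k=S\iota\sum_iv_k(i)/N_k(i)$. From $v_k\le N_k$ and $N_{k+1}\ge N_k+v_k/2$ we get $v_k(i)/N_k(i)\le4\log(N_{k+1}(i)/N_k(i))$. Therefore
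\begin{equation}\label{eq:mu}
\mu_k\le Sn\iota,\qquad\sum_k\mu_k\lesssim Sn\iota^2,\qquad D^2W\sum_k\mu_k\lesssim DT .
\end{equation}
By \eqref{eq:X} and \eqref{eq:C1}, $v_k$ is $Q$-balanced for some $Q$ with $\sum_iv_k(i)\He^2(Q_i,P_i)\le4\mu_k$. Lemma~\ref{lem:serve} gives $O(KS^2n\iota)$ trips in total. They take $O(U)$ steps, by Lemma~\ref{lem:cal} and \eqref{eq:small}.

For $h\in\cH$ we have $\ip{v_k}{B_Ph}=\sum_iv_k(i)(Q_i-P_i)h$. Cauchy--Schwarz gives the first bound below. Lemma~\ref{lem:price}(a) and \eqref{eq:small} then give the second:
\begin{equation}\label{eq:bias}
|\ip{m_k}{B_Ph}|\lesssim D\sqrt{W\mu_k}+nD,\qquad\Gamma_P(m_k)\lesssim W .
\end{equation}

\subsection{Bounding the second moments}

We claim that
\begin{equation}\label{eq:second}
\sup_{h\in\cH}\sum_k\ip{z_k}h^2+\sum_k\ip{z_k}{h_k}^2+\frac1{\eta^2}\sum_k\|\theta_k\|_2^2\lesssim DT,\qquad\|\theta_k\|_\infty\le\frac14 .
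\end{equation}
Put $\zeta_k^h(i)=m_k(i)(\tilde P_{k,i}-P_i)h$ and $Y_k(h)=\|\zeta_k^h\|_2^2+(\sum_i\zeta^h_k(i))^2$. Given the history before epoch $k$, the vector $m_k$ is fixed and the newly recorded outcomes are independent. By Lemma~\ref{lem:price}(b) and \eqref{eq:bias}, the conditional mean of $Y_k(h)$ is $2\sum_im_k(i)\Var_i(h)\lesssim DW$. By \eqref{eq:C2}, $Y_k(h)\le\bar Y$ for a fixed $\bar Y=O(n\iota DW)$.

Apply Lemma~\ref{lem:mart}(b), with $x=O(S\iota)$, to $\min\{Y_k(h_k),\bar Y\}$ and to $\min\{Y_k(h),\bar Y\}$ for each $h$ in a $1/T$-net of $\cH$. In each case
\[
\sum_kY_k\lesssim KDW+Sn\iota^2DW\lesssim DT .
\]
We have $\ip{z_k}h=2\ip{m_k}{B_Ph}-2\sum_i\zeta_k^h(i)$. So \eqref{eq:small}, \eqref{eq:mu} and \eqref{eq:bias} bound the first two terms of \eqref{eq:second}. Passing from the net to $\cH$ changes each $\ip{z_k}h$ by $O(1)$.

For the third term, \eqref{eq:C1} gives
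\[
|\theta_k(i)|/\eta\le2|\zeta_k^{h_k}(i)|+4d\,v_k(i)\sqrt{S\iota/N_k(i)}.
\]
Thus $\|\theta_k\|_2^2/\eta^2\lesssim Y_k(h_k)+D^2W\mu_k$, which sums to $O(DT)$. Using \eqref{eq:C1} for both $\tilde P_k$ and $\hat P_k$, we also get
\[
|\theta_k(i)|\le4(\sqrt2+1)\eta d\sqrt{S\iota W}\le1/(4\sqrt\iota).
\]

\subsection{Bounding the primal regret}

Fix a phase. In this subsection and the next, sums run over its epochs. Define
\[
\Phi(\alpha)=\ip q\alpha-\sum_i\log\alpha(i),\qquad\psi_k=\sum_i\frac{q(i)}{x_k(i)},\qquad F_k(x)=\eta w_k\big(\omega\log f(x)-\ip x{B_{\hat P_k}h_k}\big).
\]
Since $F_k$ is concave, optimality of $x_k$ along the segment to $q$ gives
\[
F_k(q)-F_k(x_k)\le\ip{\alpha_k-1/x_k}{q-x_k}\le\Phi(\alpha_k)-\Phi(1/x_k).
\]
The last step uses $1-t\le-\log t$ with $t=\alpha_k(i)x_k(i)$.

Let $\xi_k=\theta_k+\one/K$. Then $\|\xi_k\|_\infty\le1/2$, so all $\alpha_k$ are positive. Since $-\log(1-t)\le t+t^2$ for $t\le1/2$,
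\[
\Phi(\alpha_{k+1})-\Phi(1/x_k)\le\sum_i\Big(1-\frac{q(i)}{x_k(i)}\Big)\xi_k(i)+\|\xi_k\|_2^2 .
\]
Here $\alpha_{k+1}$ is the value given by \eqref{eq:primal}, before any reset. Add the two inequalities. The terms linear in $\theta_k$ turn $B_{\hat P_k}$ into $B_{\tilde P_k}$, and we obtain
\begin{equation}\label{eq:step}
\omega w_k\log\frac{f(q)}{f(x_k)}+\ip{v_k}{B_{\tilde P_k}h_k}\le\frac{\Phi(\alpha_k)-\Phi(\alpha_{k+1})+n/K+\|\xi_k\|_2^2}\eta+w_k\ip q{B_{\tilde P_k}h_k}-\frac{\psi_k}{\eta K}.
\end{equation}
We have $\Phi(\one)=1$, and $\Phi\ge-n\log T$ because $q\ge\one/T$. By \eqref{eq:second}, the first fraction on the right sums to $O(n\iota/\eta+\eta DT)=O(U)$.

Since $q$ is $P$-balanced, $w_k\ip q{B_{\tilde P_k}h_k}=w_k\sum_iq(i)(P_i-\tilde P_{k,i})h_k$. This is a sum of martingale differences, one for each newly recorded transition. Each is bounded by $4d\,w_kq(i)/m_k(i)\le8d\psi_k$. Their variances in epoch $k$ add up to
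\[
\sum_i\frac{w_k^2q(i)^2}{m_k(i)}\Var_i(h_k)\le2w_k\psi_k\sum_iq(i)\Var_i(h_k)\lesssim DW\psi_k,
\]
by Lemma~\ref{lem:price}(b) and $\Gamma_P(q)=1$. Apply Lemma~\ref{lem:mart}(a), with a union bound over the first epoch of the phase; note that $\psi_k\le T$. With $\Psi=\sum_k\psi_k$, we get
\[
\sum_kw_k\ip q{B_{\tilde P_k}h_k}\le C\big(\sqrt{\iota DW\Psi}+\iota D\Psi+1\big)\le\frac\Psi{\eta K}+O(\iota\eta DKW).
\]
The last step uses the AM--GM inequality and the last bound of \eqref{eq:small}, with $C_0$ large. The term $\Psi/(\eta K)$ cancels in \eqref{eq:step}, and $\iota\eta DKW\lesssim U$. Replacing $v_k$ by $2m_k$ costs $O(KnD)=O(U)$. Writing $G=\sum_kw_k\log(f(q)/f(x_k))$, we conclude that
\begin{equation}\label{eq:pr}
\omega G+\sum_k\ip{z_k}{h_k}\lesssim U .
\end{equation}

\subsection{Bounding the dual regret}

For $h\in\cH$, the projection in \eqref{eq:dual} gives
\[
2\eta\ip{z_k}{h-h_k}\le\|h-h_k\|_{V_k}^2-\|h-h_{k+1}\|_{V_{k+1}}^2+\eta^2\ip{z_k}{h-h_k}^2+\eta^2z_k^\top V_{k+1}^{-1}z_k .
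\]
The last term is at most $\log(\det V_{k+1}/\det V_k)$. These terms sum to $O(S\iota)$, since $\|z_k\|_2\lesssim T$. The initial squared distance is at most $16d^2S/T\lesssim1$. With \eqref{eq:second},
\[
\sum_k\ip{z_k}{h-h_k}\lesssim S\iota/\eta+\eta DT\lesssim U .
\]
Let $Z=\max_{h\in\cH}\sum_k\ip{z_k}h$, which is nonnegative because $0\in\cH$. Adding \eqref{eq:pr} and taking $\kappa$ large, we obtain
\begin{equation}\label{eq:phase}
\omega G+Z\le\kappa U .
\end{equation}

\subsection{Summing over phases}

Let the nonempty phases be $0,\dots,J$. Phase $j$ has $\omega=2^{-j}$; call its values $G_j$ and $Z_j$. For $j<J$ we have $Z_j>3\kappa U$, so \eqref{eq:phase} gives $G_j\le-2^{j+1}\kappa U$. For the last phase it gives $G_J\le2^J\kappa U$. Hence $\sum_jG_j\le\kappa U$, which is the first inequality of the lemma.

Since $q\ge x_k/T$, Lemma~\ref{lem:dom} gives $f(q)\ge f(x_k)/T$. So $G_j\ge-T\log T$, which forces $J\lesssim\iota$. By \eqref{eq:second}, one epoch raises the running value of $Z$ by $O(\sqrt{DT})$. Thus $Z_j\lesssim\kappa U$ for every $j$, and $\sum_jZ_j\lesssim\kappa\iota U$. This gives the second inequality.\hfill$\square$

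\section{Bounding the Settlement Time: Proof of Lemma~\ref{lem:settle}}\label{app:settle}

Write $\bar m=\sum_km_k$, $\bar\nu=\sum_k\nu_k$ and $\bar B=B_{\bar P}$. The final record has counts $N=N_1+\bar m$. By \eqref{eq:bias}, Lemma~\ref{lem:cal} and \eqref{eq:small}, we have $\Gamma_P(N)\lesssim DU+KW\lesssim T$.

\subsection{Served steps are nearly balanced}

Let $\nu$ count the served steps either of all booking or of one settlement call. Let $L$ be the number of trips among them, and suppose $\Gamma_P(\nu)\lesssim T$. We claim that for $h\in\cH$,
\begin{equation}\label{eq:path}
-\ip\nu{\bar Bh}\le C(U+DL)+\tfrac14|(\nu-2N)_+| .
\end{equation}
Let $\tilde P$ be the empirical kernel of these steps. Then
\[
-\ip\nu{\bar Bh}=-\ip\nu{B_{\tilde P}h}+\sum_i\nu(i)(P_i-\tilde P_i)h+\sum_i\nu(i)(\bar P_i-P_i)h .
\]
The first term telescopes along at most $L+1$ paths, so it is at most $4d(L+1)$. The second is $O(U)$ by \eqref{eq:C2}. In the third, split $\nu=\min\{\nu,2N\}+(\nu-2N)_+$. The first part contributes $O(U)$, by \eqref{eq:C2} for the record. The second part is bounded by Lemma~\ref{lem:cal}. This proves \eqref{eq:path}.

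\subsection{The initial demand}

Let $r_l$ be the outstanding demand before settlement call $l=0,1,\dots$, and put
\[
I_l=\Gamma_{\bar P}(r_l)-|r_l|=\max_{h\in H(\bar P)}\ip{r_l}{\bar Bh}.
\]
By Lemma~\ref{lem:serve}, $r_0=2\bar m-\bar\nu$ is an integer vector with $0\le r_0\le\bar m\le N$.

Let $h\in H(\bar P)\subseteq\cH$. The quantity $\ip N{\bar Bh}$ is the sum of $h(s)-h(s')$ over the record. Its calibration part is a single path. Using also $\bar Bh\ge-\one$ and Lemma~\ref{lem:book},
\[
\ip{\bar m}{\bar Bh}\le\ip N{\bar Bh}+|N_1|\le4d+\tfrac12\sum_k\ip{z_k}h+|N_1|\lesssim\kappa\iota U .
\]
Since $\bar\nu\le2N$, inequality \eqref{eq:path} gives $-\ip{\bar\nu}{\bar Bh}\lesssim U$. Hence $I_0\lesssim\kappa\iota U\le T$, and $\Gamma_{\bar P}(r_0)\lesssim T$.

\subsection{The calls}

In call $l$, let $y$ be the flow, $\nu$ the served counts and $L_l$ the number of trips. Let $u_l=|(\nu-r_l)_+|$ be the number of served steps beyond the demand, so that $|\nu|=|r_l|-|r_{l+1}|+u_l$.

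Since $\nu\ge y/2\ge r_l/2$, we have $r_{l+1}\le r_l/2$. Thus there are at most $\iota$ calls. Since $r_l\le N$, $|y-r_l|=I_l$ and $N\ge m_0\one$, inequality \eqref{eq:C1} gives $\sum_iy(i)\He^2(\bar P_i,P_i)\le S\iota(n+I_l/m_0)$. By Lemma~\ref{lem:serve},
\begin{equation}\label{eq:L}
L_l\lesssim S^2n\iota+I_l/(D^2\iota^2).
\end{equation}

The flow $y$ is $\bar P$-balanced, so Lemmas~\ref{lem:price}(a) and~\ref{lem:cal} give $\Gamma_P(y)\le\frac54|y|\le\frac54\Gamma_{\bar P}(r_0)\lesssim T$. As $\nu\le y+4\cdot\one$, inequality \eqref{eq:path} applies to $\nu$. Also $r_{l+1}\le y+4\cdot\one-\nu$, and $\one+\bar Bh\ge0$ on $H(\bar P)$. Therefore
\[
\Gamma_{\bar P}(r_{l+1})\le|y|-|\nu|+O(nD)+\max_{h\in H(\bar P)}\big(-\ip\nu{\bar Bh}\big).
\]
Insert $|y|=|r_l|+I_l$, the bounds \eqref{eq:path} and \eqref{eq:L}, and $|(\nu-2N)_+|\le u_l$. We obtain
\[
I_{l+1}+\tfrac34u_l\le(1+C/\iota^2)I_l+CU .
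\]
There are at most $\iota$ calls, so $\max_lI_l\lesssim\kappa\iota U$. Summing the recursion then gives $\sum_lu_l\lesssim\kappa\iota U$. By \eqref{eq:L} and \eqref{eq:small}, $8d\iota\sum_lL_l\lesssim\kappa\iota U$. In particular the whole run makes fewer than $T$ trips, so Lemma~\ref{lem:cal} covers all of them.

\subsection{The total time}

The number of served steps in booking and settlement is
\[
|\bar\nu|+|r_0|+\sum_lu_l=2|\bar m|+\sum_lu_l\le T'+O(Kn)+O(\kappa\iota U).
\]
Calibration and trips add $O(\kappa\iota U)$ steps. For $\kappa$ large, the total is at most $T'+\kappa^2\iota U=T$. When settlement ends, the visit counts are at least $\bar\nu+r_0=2\bar m\ge\sum_kv_k$.\hfill$\square$

\section{Regarding Optimality}\label{app:opt}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Let $M=T\hat\rho_T$. Telescoping along the trajectory and applying \eqref{eq:C2} to all transitions gives
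\[
\Gamma_P(M)-T\lesssim\sqrt{n\iota D\,\Gamma_P(M)}+n\iota D .
\]
Hence $\Gamma_P(M)\le(1+\gamma)T$ with $\gamma=\epsilon_T/2$. Normalizing the completion gives $\rho\in\cQ$ with $\rho\ge(1-\gamma)\hat\rho_T$. If $C(T)=0$, Lemma~\ref{lem:dom} gives $g(\rho)\le\gamma$ and $f(\rho)\ge(1-\gamma)f(\hat\rho_T)$. The measure $(1-\gamma/\delta)\rho+(\gamma/\delta)\rho_\delta$ is then feasible, and its utility is at least $(1-2\gamma/\delta)f(\hat\rho_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} There are $S'=S-1$ ordinary states and one goal state, where the agent starts. An ordinary state $s$ has one idle action and $A'=A-1$ working actions, of which one, $a^*(s)$, is good. Put $m=\lceil2T/S'\rceil\le3T/S'$ and $\gamma=\sqrt{A'D/(400m)}$. Then $\gamma\le1$ and $\gamma\ge\sqrt{DS'A'/(1200T)}$.

The good action leads to the goal with probability $1/D$, and the other working actions do so with probability $(1-\gamma)/D$. In all other cases, including idling and all actions at the goal, the next state is a uniform ordinary state. The diameter is $D$.

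Let $f(\rho)$ be the mass of the idle actions, and let $g(\rho)=1-\delta-(D+1)\rho(\mathrm{goal})$. Let $b(\rho)$ be the mass of the working actions that are not good. For $\rho\in\cQ$, balance at the goal gives $g=f+\gamma b-\delta$. So the Slater gap is $\delta$, and $f^*=\delta$.

\emph{Good actions are hard to find.} We use the change of measure of \citet{auer2002}. Draw the $a^*(s)$ uniformly and independently. Fix $s$ and the good actions elsewhere. Let $X_a$ count the plays of $a$ during the first $m$ visits to $s$, up to time $T$. Let $\mathbb E_a$ refer to $a^*(s)=a$, and let $\mathbb E_0$ refer to the model with no good action at $s$. One play of $a$ at $s$ contributes divergence at most $2\gamma^2/D$. Pinsker's inequality gives $\mathbb E_aX_a\le\mathbb E_0X_a+m\sqrt{\gamma^2\mathbb E_0X_a/D}$. The average over $a$ is at most $m/A'+m/20\le m/10$.

The number of visits to $s$ is dominated by a binomial variable $X$ with mean $\mu=T/S'$. Moreover $\mathbb E(X-2\mu)_+\le\Var(X)/(4\mu)\le1$. So the expected number of good plays is at most $S'(m/10+1)\le T/3$. With probability at least $1/3$, there are at most $T/2$ good plays.

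\emph{Conclusion.} By Chebyshev's inequality, with probability at least $15/16$ the number of entries into the goal exceeds its compensator by at most $4\sqrt{T/D}$. Counting also the initial visit and rearranging, we get
\[
g(\hat\rho_T)\ge f(\hat\rho_T)+\gamma b(\hat\rho_T)-\delta-5\sqrt{D/T}.
\]
For $SA\ge C$ we have $5\sqrt{D/T}\le\gamma/16$. Since $D\ge16$, the display implies $\hat\rho_T(\mathrm{goal})\le1/16$.

Both events hold with probability at least $1/4$. Suppose that they hold and that $C(T)=0$. Then $f(\hat\rho_T)\le1/4$, and so $b(\hat\rho_T)\ge\frac12-\frac14-\frac1{16}\ge\frac18$. The display now gives $f(\hat\rho_T)\le\delta-\gamma/16$, that is, $R(T)\ge f^*\gamma/(16\delta)$. This probability bound holds on average over $a^*$, so it holds for some choice of $a^*$.
\end{proof}

\end{document}
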